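# CHAINING PERFORMANCE PROFILES: SHARP MARGINS AND AN APPLICATION TO HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new method is sometimes declared better than an old one because it beats an intermediate method, which beat the old one in an earlier performance profile. We ask when this inference is valid, assuming that all plots come from one table of costs. We assign two margins to each plot and find the necessary and sufficient condition on these margins for dominance to pass along every chain. For $k$ two-method plots with equal margins, both margins must be at least $2k-1$. For costs that are powers of two, we also characterize, up to a common positive factor, the gaps between profiles that can occur simultaneously on all subsets of methods. Finally, we consider $n$ conjugate gradient methods from a class containing the usual hybrids, with pairwise distinct update rules under exact line search. We show that they can take any prescribed numbers of iterations, each at least $3n$, on one smooth function of two variables whose Hessian is arbitrarily close to the identity.

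**Mathematics Subject Classification.** 65K05, 65Y20, 90C30.

**Keywords.** Unconstrained optimization, hybrid conjugate gradient method, performance profile, transitivity.

## 1. Introduction

Consider the problem of minimizing a smooth function $f$ without constraints. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k$ comes from a line search. With $y_{k-1}=g_k-g_{k-1}$, three classical parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-d_{k-1}^Tg_{k-1}}.$$

Many hybrids are built from them. Touati-Ahmed and Storey [18] (ToAhS), Hu and Storey [11] (HuS), and Gilbert and Nocedal [7] (GN) safeguard PRP by means of FR. Djordjević [5] (DJA) takes a convex combination of FR and PRP determined by the conjugacy condition. Ben Hanachi, Sellami and Belloufi [3] (SCH) take

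$$\beta_k=\delta_k\beta_k^{\rm LS}+\gamma\beta_k^{\rm FR}+(1-\delta_k-\gamma)\beta_k^{\rm PRP},\tag{2}$$

with $\gamma=1/2$ and Powell's restart test [14].

These methods are ranked by the performance profiles of Dolan and Moré [6]. Section 3 of [3] compares SCH with DJA. It then appeals to the experiments of [5] to conclude that SCH also outperforms five other methods, among them ToAhS, HuS and GN. This suggests our question: *how decisive must published profiles be before they can be chained in this way?*

It is known that profiles need care. Gould and Scott [8] showed by example that deleting the best solver can change the apparent order of the others. Hekmati and Mirhajianmoghadam [10] gave further examples and proposed nested profiles, which are recomputed from the raw data. Liu *et al.* [12] related paradoxes of benchmarking to those of voting. In the absence of ties, the left endpoint of a profile is a plurality tally, so the theorems of McGarvey [13] and Saari [17] apply at that one point. Thresholds for chaining win ratios, including the value 3, are discussed by Demler and Demler [4]. For two methods, dominance of whole profiles is the weak joint stochastic dominance [2] of their logarithmic costs.

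To our knowledge, no sharp criterion for chaining whole profiles is available, nor a description of the plots that can coexist. Section 2 gives such a criterion in terms of two margins, allowing failures and plots with any number of methods. Section 3 gives the description for costs that are powers of two. Section 4 shows that our counterexamples occur as iteration counts of hybrid CG methods with exact line search on strongly convex problems. Section 5 concludes.

## 2. Proposed criterion

Let $M$ be a finite set of methods. A *table* gives the cost $t_{p,a}\in(0,\infty]$ of each method $a\in M$ on each of $N\ge1$ problems $p$, where $\infty$ denotes failure. We write $\ell_a=\log_2t_{p,a}$, suppressing $p$.

A *panel* is a set $S\subseteq M$ with $|S|\ge2$; it lists the methods drawn in one plot. The *excess* of $a\in S$ on a problem is

$$z_a^S=\ell_a-\min_{s\in S}\ell_s$$

if $a$ solves the problem, and $z_a^S=\infty$ otherwise. For $\tau\ge0$, put

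$$T_a^S(\tau)=\#\{p:z_a^S>\tau\}.$$

The performance profile of $a$ in $S$ is $\rho_a^S=1-T_a^S/N$. We say that $a$ *dominates* $b$ in $S$ if $T_a^S\le T_b^S$ everywhere. The dominance is *strict* if the two functions differ.

**Definition 1.** Let $c,m\ge1$. Method $a$ dominates $b$ in $S$ *with margins* $(c,m)$ if

$$m\,T_a^S(\tau)\le T_b^S(c\tau)\qquad\text{for all }\tau\ge0.\tag{3}$$

Margins $(1,1)$ mean ordinary dominance. Condition (3) can be checked from the complete curves, without the table. Tail comparisons with two constants are familiar in probability; see [1].

Fix $k\ge1$, integers $n_i\ge2$ and numbers $c_i,m_i\ge1$ for $1\le i\le k$. A *chain* with these parameters consists of a table, distinct methods $a_0,\dots,a_k$, and panels $S_i\supseteq\{a_{i-1},a_i\}$ of size $n_i$, such that $a_{i-1}$ dominates $a_i$ in $S_i$ with margins $(c_i,m_i)$. Put $e_i=1$ if $n_i=2$ and $e_i=0$ otherwise, and define

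$$u_i=\frac1{c_i+e_i},\qquad v_i=\frac1{m_i+e_i},\qquad U=\sum_{i=1}^ku_i,\qquad V=\sum_{i=1}^kv_i.$$

Let $E=\{a_0,a_k\}$ be the panel that was never plotted.

**Theorem 1.** *Method $a_0$ dominates $a_k$ in $E$ for every chain with the given parameters if and only if*

$$U\le\tfrac12\qquad\text{and}\qquad V\le\tfrac12.\tag{4}$$

*If $V>1/2$, there is a chain in which $a_k$ is strictly cheaper than $a_0$ on more than half of the problems. If $U>1/2$, there is one in which the largest excess of $a_0$ in $E$ is greater than that of $a_k$. Both can be chosen without failures and with all costs powers of two.*

**Corollary 1.** *Suppose that all links have margins $(c,m)$. Then dominance in $E$ is guaranteed exactly when:*

- $\min(c,m)\ge2k-1$, *for $k$ two-method plots;*
- $\min(c,m)\ge2$, *for a single plot with three or more methods;*
- $\min(c,m)\ge(3+\sqrt{17})/2$, *for one plot of each kind.*

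The second item gives the exact margins at which a comparison must survive the deletion of all other methods. This is the difficulty raised in [8].

### 2.1. The sufficiency of the margins

The following lemma bounds the missing plot by the available ones. It does not use (3).

**Lemma 1.** *Let $\tau_1,\dots,\tau_k\ge0$ have sum $\tau$, and put $A_j=T_{a_{j-1}}^{S_j}(\tau_j)$. Then, for every $i$,*

$$T_{a_k}^E(\tau)-T_{a_0}^E(\tau)\ \ge\ T_{a_i}^{S_i}(2\tau-e_i\tau_i)+e_iA_i-2\sum_{j=1}^kA_j.\tag{5}$$

*Proof.* Let $F_j$ be the set of problems on which both $a_{j-1}$ and $a_j$ fail. Let $F$ be the set on which both $a_0$ and $a_k$ fail. Define

$$L_j=\{z_{a_{j-1}}^{S_j}>\tau_j\}\setminus F_j,\qquad L=\bigcup_jL_j,\qquad G=\{z_{a_i}^{S_i}>2\tau-e_i\tau_i\}\setminus F_i,$$

$$D_+=\{z_{a_k}^E>\tau\}\setminus F,\qquad D_-=\{z_{a_0}^E>\tau\}\setminus F.$$

The left side of (5) equals $|D_+|-|D_-|$. For a problem outside $L$, we have

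$$\ell_{a_j}<\infty\quad\Longrightarrow\quad \ell_{a_{j-1}}\le\ell_{a_j}+\tau_j,\tag{6}$$

because such a problem is in neither $F_j$ nor $L_j$.

We first show that $D_-\subseteq L$. Every problem in $D_-$ is solved by $a_k$. If it were outside $L$, repeated use of (6) would give $\ell_{a_0}\le\ell_{a_k}+\tau$, a contradiction.

Next we show that $G\setminus L\subseteq D_+$. A problem in $G\setminus L$ is outside $F_i\cup L_i$, so $z_{a_{i-1}}^{S_i}\le\tau_i$. Thus $a_{i-1}$ solves it, and so does $a_0$ by (6). If $a_k$ fails, the problem is in $D_+$. Otherwise all the $a_j$ solve it, and

$$\ell_{a_i}-\ell_{a_{i-1}}=z_{a_i}^{S_i}-z_{a_{i-1}}^{S_i}>2\tau-\tau_i.$$

For $e_i=0$ this inequality is immediate. For $e_i=1$ it holds because $z_{a_i}^{S_i}>0$ forces $z_{a_{i-1}}^{S_i}=0$. Adding (6) for $j\ne i$ gives $\ell_{a_k}-\ell_{a_0}>\tau$, as required.

If $e_i=1$, the sets $G$ and $L_i$ are disjoint, since outside $F_i$ one of the two excesses is zero. Hence, in both cases,

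$$|D_+|+|L|\ge|G\cup L|\ge|G|+e_i|L_i|.$$

It follows that $|D_+|-|D_-|\ge|G|+e_i|L_i|-2|L|$. Finally,

$$|G|=T_{a_i}^{S_i}(2\tau-e_i\tau_i)-|F_i|,\qquad |L_i|=A_i-|F_i|,\qquad |L|\le\sum_jA_j-|F_i|.$$

After substitution, $|F_i|$ has coefficient $1-e_i\ge0$, which proves (5). □

*Proof of Theorem 1, sufficiency.* Given $\tau\ge0$, take $\tau_j=\tau u_j/U$. Since $U\le1/2$, we have $2\tau-e_j\tau_j\le c_j\tau_j$. The functions $T$ are nonincreasing, so (3) gives

$$T_{a_j}^{S_j}(2\tau-e_j\tau_j)+e_jA_j\ge(m_j+e_j)A_j=A_j/v_j.$$

Choose $i$ maximizing $A_i/v_i$. Then $\sum_jA_j\le VA_i/v_i$. The right side of (5) is therefore at least $(1-2V)A_i/v_i\ge0$. □

### 2.2. Sharpness analysis

*Proof of Theorem 1, necessity.* We describe a problem by pairs $(y_i,z_i)$, the excesses of $a_{i-1}$ and $a_i$ in $S_i$. Any finite nonnegative pairs can be prescribed, provided that $y_iz_i=0$ when $e_i=1$. Indeed, set

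$$\ell_{a_0}=0,\qquad\ell_{a_i}=\ell_{a_{i-1}}+z_i-y_i.$$

If $e_i=0$, complete $S_i$ with $n_i-2$ new methods of logarithmic cost $\ell_{a_{i-1}}-y_i$. We write

$$Z=\ell_{a_k}-\ell_{a_0}=\sum_i(z_i-y_i).$$

**Case 1.** Suppose that $V>1/2$. Choose positive integers $q_i,Q$ with

$$q_i/Q\le v_i,\qquad Q/2<\sum_iq_i\le Q,$$

and an integer $K\ge(k+1)\max_ic_i$. Form blocks $j=1,\dots,R+1$ of $Q$ problems each. Initially, every pair of every problem in block $j$ is $(0,K^j)$. In each block $j\le R$, select disjoint sets of $q_1,\dots,q_k$ problems. On the $i$th set, replace the $i$th pair by

$$\big((k+1)K^j,\ (1-e_i)K^j\big).$$

Every selected problem has $Z\le-K^j<0$. For large $R$, these problems are a strict majority, so $T_{a_0}^E(0)>T_{a_k}^E(0)$.

To check (3) for link $i$, suppose that $T_{a_{i-1}}^{S_i}(\tau)>0$. Let $j\in\{1,\dots,R\}$ be least with $(k+1)K^j>\tau$. Then

$$T_{a_{i-1}}^{S_i}(\tau)=q_i(R-j+1),\qquad c_i\tau<K^{j+1}.$$

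Each of the $R-j+1$ blocks after block $j$ has at least $Q-e_iq_i\ge m_iq_i$ problems with $z_i\ge K^{j+1}$. This proves (3).

**Case 2.** Suppose that $U>1/2$. Increasing $c_i$ strengthens (3), so we may assume that all $c_i$ are rational while keeping $U>1/2$. Choose a rational $\theta\in(0,1)$ and positive integers $R,B$ with

$$1-\theta U<U,\qquad\theta^R<U,\qquad B\ge2k\max_im_i.$$

Take one problem with $(y_l,z_l)=(u_l,0)$ for all $l$. It has $Z=-U$. For each $i$ and each $j=0,\dots,R$, add $B^{j+1}$ problems with

$$z_i=c_iu_i\theta^j,\qquad z_l=0\quad(l\ne i).$$

If $j=R$, give these problems $y_l=0$ for all $l$. If $j<R$, give them

$$y_i=(1-e_i)u_i\theta^{j+1},\qquad y_l=u_l\theta^{j+1}\quad(l\ne i).$$

Since $c_iu_i=1-e_iu_i$, the added problems with $j<R$ satisfy

$$Z=\theta^j\big(1-\theta U-(1-\theta)e_iu_i\big)<U.$$

Those with $j=R$ satisfy $Z\le\theta^R<U$. Thus $T_{a_0}^E(\tau)\ge1$ and $T_{a_k}^E(\tau)=0$ for $\tau$ slightly below $U$.

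To check (3), suppose that $T_{a_{i-1}}^{S_i}(\tau)>0$. Let $j\in\{0,\dots,R\}$ be greatest with $u_i\theta^j>\tau$. Then

$$T_{a_{i-1}}^{S_i}(\tau)\le1+k\sum_{l=1}^jB^l\le2kB^j,\qquad T_{a_i}^{S_i}(c_i\tau)\ge B^{j+1},$$

and (3) follows. Multiplying all logarithmic costs by a common denominator preserves (3) and the failure of dominance, and makes all costs powers of two. □

## 3. Joint analysis of all plots

We now ask what different plots must have in common when no margins are assumed. Two elementary relations are visible at once. Without failures,

$$\int_0^\infty\big(T_a^S-T_b^S\big)\,d\tau=\sum_p\log_2t_{p,a}-\sum_p\log_2t_{p,b}.\tag{7}$$

Hence strict dominance in any panel implies a smaller geometric mean cost. With failures, $\lim_{\tau\to\infty}T_a^S(\tau)$ is the number of failures of $a$, whatever the panel. The next theorem shows, on the integer grid and up to scale, that nothing else constrains the gaps between the curves.

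Call a table *dyadic* if its finite costs are integer powers of two. Then $T_a^S$ is constant on each interval $[j,j+1)$, $j=0,1,\dots$. A *target* $h$ assigns an eventually constant integer sequence $(h_a^S(j))_{j\ge0}$ to every panel $S$ and every $a\in S$. A dyadic table *realizes* $h$ if, for one positive integer $K$,

$$T_a^S(j)-T_b^S(j)=K\big(h_a^S(j)-h_b^S(j)\big)\qquad\text{for all }S,\ a,b\in S,\ j\ge0.$$

**Theorem 2.** (i) *A target whose sequences are eventually zero is realized by a dyadic table without failures if and only if there are numbers $\mu_a$ such that*

$$\sum_{j\ge0}\big(h_a^S(j)-h_b^S(j)\big)=\mu_a-\mu_b\qquad\text{for all }S\text{ and }a,b\in S.$$

(ii) *A target is realized by a dyadic table with failures allowed if and only if there are numbers $\mu_a$ such that its limits satisfy*

$$h_a^S(\infty)-h_b^S(\infty)=\mu_a-\mu_b\qquad\text{for all }S\text{ and }a,b\in S.$$

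*Proof.* Necessity follows from the two relations above.

For sufficiency, let $\mathcal V$ be the rational vector space of families of rational sequences, eventually zero in (i) and eventually constant in (ii). Let $\mathcal N$ be the subspace of families in which, for each $S$, the sequence does not depend on $a\in S$.

A *row* is a vector $\ell\in\mathbb Z^M$ in (i), or $\ell\in(\mathbb Z\cup\{\infty\})^M$ in (ii). It contributes to $T$ the family

$$H(\ell)_a^S(j)=\mathbf 1[j<z_a^S(\ell)].$$

The sum of $H(\pi\ell)$ over all permutations $\pi$ of $M$ belongs to $\mathcal N$. So, modulo $\mathcal N$, the family $-H(\ell)$ is itself a sum of contributions of rows. After clearing denominators, every target in $\mathcal N+\operatorname{span}\{H(\ell)\}$ is therefore realized. A constant row can be added if the table would be empty.

It remains to show that every linear functional $\Lambda$ on $\mathcal V$ that vanishes on $\mathcal N$ and on all $H(\ell)$ also vanishes on $h$. Let $\varphi_a^S(t)$ be the value of $\Lambda$ on the family with the sequence $\mathbf 1[j<t]$ in position $(a,S)$ and zero elsewhere. Here $t$ is a nonnegative integer, or also $\infty$ in (ii). Then $\varphi_a^S(0)=0$, and

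$$\sum_{a\in S}\varphi_a^S(t)=0,\qquad \Phi(\ell):=\sum_S\sum_{a\in S}\varphi_a^S\big(z_a^S(\ell)\big)=0.\tag{8}$$

We claim that each $\varphi_a^S$ is linear at finite arguments. Fix $a\ne b$, a set $C\subseteq M\setminus\{a,b\}$ and an integer $t\ge1$. Consider the four rows with

$$\ell_a\in\{t,t+1\},\qquad\ell_b\in\{0,1\},\qquad\ell_s=t+1\ \ (s\in C),\qquad\ell_s=0\ \text{ otherwise}.$$

Take the mixed difference of $\Phi$ in $\ell_a$ and $\ell_b$. If $S$ omits $a$ or $b$, or is not contained in $C\cup\{a,b\}$, each of its terms depends on at most one of these variables and cancels. For the remaining panels the minimum is $\ell_b$, and only $\varphi_a^S(\ell_a-\ell_b)$ depends on both. Therefore

$$\sum_{\{a,b\}\subseteq S\subseteq C\cup\{a,b\}}\big(\varphi_a^S(t+1)-2\varphi_a^S(t)+\varphi_a^S(t-1)\big)=0.$$

By induction on $|C|$, every summand is zero. Thus $\varphi_a^S(t)=\kappa_a^St$ for finite $t$, as claimed.

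The first identity in (8) now cancels the minima in $\Phi$ on finite rows. We obtain

$$\sum_{a\in S}\kappa_a^S=0\quad\text{for each }S,\qquad\sum_{S\ni a}\kappa_a^S=0\quad\text{for each }a.\tag{9}$$

**Case 1.** In (i), the hypothesis gives $\sum_jh_a^S(j)=\mu_a+\nu_S$ for suitable numbers $\nu_S$. By (9),

$$\Lambda(h)=\sum_S\sum_{a\in S}\kappa_a^S(\mu_a+\nu_S)=0.$$

**Case 2.** In (ii), fix $a$ and $F\subseteq M\setminus\{a\}$. Compare the two rows with $\ell=\infty$ on $F$, $\ell_a\in\{0,1\}$, and $\ell=0$ elsewhere. By (8), the sum of $\kappa_a^S$ over the panels $S\ni a$ not contained in $F\cup\{a\}$ is zero. With (9), this gives

$$\sum_{S:\ a\in S\subseteq F\cup\{a\}}\kappa_a^S=0.$$

Induction on $|F|$ shows that all $\kappa_a^S$ vanish. Hence

$$\Lambda(h)=\sum_S\sum_{a\in S}\varphi_a^S(\infty)\,h_a^S(\infty).$$

The row with $\ell_a=\infty$ and all other entries zero gives $\sum_{S\ni a}\varphi_a^S(\infty)=0$. Since $h_a^S(\infty)=\mu_a+\nu_S$ for suitable $\nu_S$, this and (8) yield $\Lambda(h)=0$. □

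The theorem determines which patterns of strict dominance are possible for arbitrary tables.

**Corollary 2.** *Prescribe a strict partial order $\succ_S$ on every panel $S$. There is a table in which, for all $S$ and all distinct $a,b\in S$, method $a$ dominates $b$ in $S$ exactly when $a\succ_Sb$. There is such a table without failures if and only if the union of the orders has no directed cycle.*

*Proof.* Label the methods $1,\dots,n$. For $j\ge1$, put $h_a^S(j)=1$ if $j=a$, or if $j\in S$ and $j\succ_Sa$. Put $h_a^S(j)=0$ otherwise. For $a\ne b$, transitivity shows that $a\succ_Sb$ implies $h_a^S(j)\le h_b^S(j)$ for all $j\ge1$. The converse follows by taking $j=a$. With $h_a^S(0)=0$, Theorem 2(ii) proves the first assertion.

Without failures, (7) excludes cycles. If there is no cycle, choose the labels so that $a\succ_Sb$ always implies $a<b$, and put instead

$$h_a^S(0)=na-\sum_{j\ge1}h_a^S(j).$$

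The sum lies between $1$ and $n$, so $h_a^S(0)<h_b^S(0)$ whenever $a\succ_Sb$. Theorem 2(i) applies with $\mu_a=na$. □

For example, even without failures, a method can strictly dominate all others in the full plot and dominate none in any smaller plot. A complete reversal of a strict dominance, by deleting methods or by following a chain, is possible only when there are failures.

## 4. Application to hybrid CG methods

One might hope that closely related CG methods cannot produce such tables on well-behaved problems. We show that they can.

With exact line search, $g_k^Td_{k-1}=0$ and $g_k^Td_k=-\|g_k\|^2$. The methods of Section 1 then have the form

$$\beta_k=r(w_k)\,\beta_k^{\rm FR},\qquad w_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad r(0)=1.\tag{10}$$

We call any function $r:\mathbb R\to\mathbb R$ with $r(0)=1$ a *rule*. LS and PRP share the rule $1-w$, so the weight $\delta_k$ in (2) is immaterial. With Powell's test, (2) has the rule

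$$r(w)=\big(1-(1-\gamma)w\big)\,\mathbf 1[\,|w|<0.2\,].\tag{11}$$

DJA selects the PRP value unless it restarts, so its rule equals $1-w$ for $|w|<0.2$. HuS and GN project $1-w$ onto $[0,1]$ and $[-1,1]$, respectively. ToAhS uses $1-w$ for $0\le w\le1$, and $1$ otherwise. The values at $w=-0.1$ and $w=1.5$ show that SCH, DJA, ToAhS, HuS and GN have five distinct rules.

The next theorem is in the spirit of the prescribed convergence curves of Greenbaum, Pták and Strakoš [9]. As in Powell [15], we choose the iterates before the function. Here several methods must share one starting point and one almost perfectly conditioned function.

**Theorem 3.** *Let $r_1,\dots,r_n$ be pairwise distinct rules, let $N_1,\dots,N_n\ge3n$ be integers, and let $0<\varepsilon<1$. There exist $f\in C^\infty(\mathbb R^2)$, with $\|\nabla^2f-I\|\le\varepsilon$ everywhere, and a point $x_0$ with the following property. For each $s$, the method (1), (10) with rule $r_s$ and exact line search reaches the minimizer in exactly $N_s$ iterations. All earlier gradient norms can be made larger than any given tolerance.*

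*Proof.* **Step 1: A finite tree.** A node $v$ carries:

- a nonempty set $M_v$ of methods, and a number $\xi_s$ for each $s\in M_v$;
- two orthogonal vectors $\hat g_v,\hat u_v$ of equal positive length;
- a parameter $\lambda_v$, to be chosen.

The root has depth $0$, all the methods, all $\xi_s=0$, and $\hat g=(1,0)^T$, $\hat u=(0,1)^T$.

For each value $\xi$ taken by the $\xi_s$ at $v$, put $\zeta=\lambda_v-\xi$. If $\zeta=0$, the methods with this value *leave* the tree. Otherwise they form a child $v'$ with

$$\hat g_{v'}=-\zeta\hat u_v,\qquad\hat u_{v'}=-|\zeta|\hat g_v,\qquad\xi_s'=|\zeta|\,r_s(-\xi/\zeta).\tag{12}$$

We choose the parameters depth by depth, so that nodes of equal depth have distinct vectors $\hat g$ and method $s$ leaves at depth $N_s-1$.

Call $\lambda_v$ *generic* if no method leaves and the new vectors $\hat g$ differ from those already created at their depth. This excludes finitely many values. Siblings automatically have distinct vectors $\hat g$.

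While some node at the current depth has at least two methods, we mark one such node and treat it first, as follows. All other nodes receive generic parameters.

*Case 1.* If the $\xi_s$ are not all equal, take $\lambda_v$ generic. The node has at least two children.

*Case 2.* If they all equal $\xi\ne0$, choose $w$ at which two rules of $M_v$ differ. Necessarily $w\ne0$. Take $\lambda_v=\xi-\xi/w$. The only child has $\xi_s'=|\zeta|r_s(w)$ and is in Case 1. Mark it next.

*Case 3.* If they all vanish, take $\lambda_v=1$. The only child has all $\xi_s'=1$ and is in Case 2. Mark it next.

The number of nodes per depth thus increases at least once in every three depths, until it reaches $n$. By depth $3(n-1)$, each node has a single method. From then on, use generic parameters, except that $\lambda_v=\xi_s$ at the node of method $s$ at depth $N_s-1$.

**Step 2: The iterates.** Let $\eta>0$ be small. The tree does not depend on $\eta$. At the root, set $g_v=\hat g_v$ and $u_v=\hat u_v$. For a child $v'$ with values $\xi,\zeta$, put $\omega=1+\eta^2\xi^2$ and

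$$d=-g_v+\eta\xi u_v,\qquad g_{v'}=-\frac{\eta\zeta}{\omega}(u_v+\eta\xi g_v),\qquad u_{v'}=\frac{\eta|\zeta|}{\omega}\,d.$$

By induction, $g_v$ and $u_v$ are orthogonal and have equal positive length. In particular,

$$g_{v'}^Td=0,\qquad\frac{\|g_{v'}\|^2}{\|g_v\|^2}=\frac{\eta^2\zeta^2}{\omega},\qquad\frac{g_{v'}^Tg_v}{\|g_{v'}\|^2}=-\frac\xi\zeta.\tag{13}$$

Define $x_v=g_v-\eta\lambda_vu_v$, so that $x_v=-d-\eta\zeta u_v$. The identity $\omega u_v=(u_v+\eta\xi g_v)+\eta\xi d$ gives

$$x_{v'}=x_v+\Big(1+\frac{\eta^2(\xi\zeta-\lambda_{v'}|\zeta|)}{\omega}\Big)d.\tag{14}$$

The coefficient of $d$ is positive for small $\eta$. For a method that leaves at $v$, we have $\zeta=0$, and the same formula for $d$ gives $x_v+d=0$.

**Step 3: The function.** Let $k(v)$ be the depth of $v$. By (12) and induction, as $\eta\to0$,

$$\eta^{-k(v)}g_v\to\hat g_v,\qquad\eta^{-k(v)}u_v\to\hat u_v,\qquad\|g_v-x_v\|=O(\eta^{k(v)+1}).$$

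Choose $c>0$ smaller than one third of every $\|\hat g_v\|$ and of every distance between the vectors $\hat g$ of two nodes of equal depth. For small $\eta$, the closed balls with centers $x_v$ and radii $R_v=c\eta^{k(v)}$ are pairwise disjoint and avoid the origin. At equal depths this follows from the choice of $c$. At different depths, the distances to the origin have different orders in $\eta$.

Let $\chi\in C^\infty(\mathbb R^2)$ be supported in the unit ball, with $\chi(0)=1$. Set

$$f(x)=\tfrac12\|x\|^2+\sum_v\chi\Big(\frac{x-x_v}{R_v}\Big)(g_v-x_v)^T(x-x_v).$$

Then $\nabla f(x_v)=g_v$ and $\nabla f(0)=0$. The terms of the sum have disjoint supports, and their Hessians are $O(\|g_v-x_v\|/R_v)=O(\eta)$. For small $\eta$, we therefore have $\|\nabla^2f-I\|\le\varepsilon$. In particular, $f$ is strongly convex with minimizer $0$.

**Step 4: The runs.** Start at the point of the root. We claim that method $s$ follows its branch and uses the direction $d=-g_v+\eta\xi_su_v$ at each node $v$. This holds at the root.

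Suppose that it holds at $v$ and that $s$ passes to $v'$. By (13), (14) and strict convexity, the exact line search ends at $x_{v'}$. By (10), (12) and (13), the next direction is

$$-g_{v'}+r_s(-\xi/\zeta)\frac{\eta^2\zeta^2}{\omega}\,d=-g_{v'}+\eta\xi_s'u_{v'}.$$

This proves the claim. At depth $N_s-1$ the method leaves, and its next iterate is $0$. All earlier gradients are nonzero.

Finally, replace $f(x)$ by $K^2f(x/K)$ and $x_0$ by $Kx_0$. This preserves the Hessian bound and multiplies all iterates and gradients by $K$. A large $K$ gives the last assertion. □

The exact steps above also satisfy the strong Wolfe conditions, for every curvature constant $\sigma>0$ and every decrease constant $\delta\le(1-\varepsilon)/(2+2\varepsilon)$. Indeed, with $s_k=x_{k+1}-x_k$, we have $f(x_k)-f(x_{k+1})\ge\frac{1-\varepsilon}2\|s_k\|^2$ and $-g_k^Ts_k\le(1+\varepsilon)\|s_k\|^2$.

**Corollary 3.** *Let the methods in $M$ have pairwise distinct rules and use exact line search. Every table with rational finite entries has the same profiles, in all panels, as their iteration counts on some set of problems of the kind in Theorem 3. Failure here means exceeding an iteration limit. In particular, the counterexamples in Theorem 1 and all the patterns in Corollary 2 occur within the family (11), $0\le\gamma\le1$.*

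*Proof.* Multiplying the costs by a positive constant changes no excess. We can thus make all finite entries integers at least $3|M|$. Choose an iteration limit above them, and replace each failure by a count beyond that limit. Then apply Theorem 3 to each row. □

### 4.1. Two examples

By Theorem 3 with $n=5$, Table 1 is a table of iteration counts on five strongly convex problems. Its entries come from splitting a vector into two nearly symmetric ones, an idea related to the decomposition of Rubin and Sellke [16].

**Table 1.** Iteration counts for which chaining fails.

| Problem | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| SCH | 32 | 32 | 128 | 32 | 16 |
| DJA | 16 | 64 | 16 | 256 | 32 |
| ToAhS, HuS, GN | 16 | 16 | 64 | 16 | 1024 |

In the plot of SCH against DJA, the nonzero excesses are $1,3$ for SCH and $1,1,3$ for DJA. In a plot of DJA against any of the last three methods, they are $2,4$ for DJA and $2,5$ for its rival. Both dominances are strict. Yet SCH needs twice as many iterations as ToAhS, HuS and GN on four of the five problems.

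For a valid chain, take the iteration counts for the regression problem in [3, Table 2], with each starting point as one problem. SCH beats LS from all five points, so this link has arbitrary margins. PRP fails from four points and beats LS from the fifth, so LS dominates PRP with margins $(c,4)$ for every $c$. Both links have margins $(3,3)$. By Corollary 1, these two plots alone certify that SCH dominates PRP.

## 5. Conclusion

For plots drawn from one table, condition (4) states exactly which margins guarantee dominance along a chain. Particular curves may carry more information than their margins, and Lemma 1 can be applied to them directly. A chain of strict dominances always gives a smaller geometric mean cost when there are no failures. When there are failures, its conclusion can be completely reversed.

These effects occur for hybrid CG methods on almost perfectly conditioned problems. Our constructions use exact arithmetic, exact line search and, for a fixed tolerance, possibly very distant starting points. They do not separate methods with the same rule, such as LS and PRP. They show that the chained inference in [3] needs additional information, and make no claim about how SCH performs on the test set used there.
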